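# Locally Optimum Isotropic Adaptive Algorithms With a Finite Window of Independent Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The LMS-Newton algorithm maximizes the efficacy, which is the small-step convergence rate at fixed misadjustment, but it needs the input covariance matrix. We ask how large the efficacy can be for algorithms that see only the last $m$ input vectors and are isotropic, that is, commute with orthogonal changes of coordinates. The input vectors are i.i.d. Gaussian of length $N\ge m$, with covariance eigenvalues $q_1\ge\dots\ge q_N$. Within factors depending only on $N$, the largest efficacy is $q_Nq_m^{-3/4}q_{m+1}^{-1/4}[1+\log(q_{m+1}/q_{m+2})]^{1/2}$, where $q_k=q_N$ for $k>N$. The affine projection algorithm never exceeds the order $q_N/q_m$, whatever its regularization. When $d\ge m+2$ eigenvalues are equal and the others tend to zero, we find the limiting optimum exactly. It is attained by adding to LMS the difference of two affine projection updates of consecutive orders.**

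***Index Terms*—Adaptive filters, affine projection, data reuse, efficacy.**

## I. Introduction

The speed of LMS deteriorates when the eigenvalues of the input covariance matrix $\mathbf Q$ are widely spread. A common remedy is to keep the last few input vectors and use them to decorrelate the update. Normalized LMS, the affine projection algorithm (APA) [2], and underdetermined RLS [3] all work in this way.

Moustakides [1] introduced a measure, the *efficacy*, that ranks such algorithms by their convergence rate at equal, small misadjustment. He proved that it is at most $1/N$ and that LMS-Newton attains this value, while LMS has efficacy $q_N/\operatorname{trace}\mathbf Q$. He also observed that sliding window RLS stays well below the optimum when its window is short. This leaves open whether the loss is due to the particular algorithm or to the window itself. *What is the best efficacy that a window of $m$ vectors permits, and which algorithm delivers it?*

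Earlier optimizations of the data nonlinearity concern a single input vector [4], [5]. For longer windows, the existing results analyze given algorithms, as [6] does for APA. The sharpest spectral estimates known to us come from the study of block Kaczmarz methods, which are projection algorithms on independent blocks. Rodomanov and Kropotov [7] showed that volume sampling with blocks of size $m$ replaces the trace in the rate by the tail sum $\sum_{k\ge m}q_k$. Dereziński and Rebrova [8] obtained related rates for Gaussian blocks. Goldshlager, Hu, and Lin [9] added noise and regularization, and wrote the update with a general weighting matrix. These works do not bound the performance of all weightings, and their blocks do not overlap. The lower bound in [10] concerns momentum methods with a fixed low-rank preconditioner, which form a different class.

In this paper, we optimize over all isotropic algorithms with window $m$, for i.i.d. Gaussian input vectors. We first show that tail sums limit every such algorithm, with constants that do not depend on $N$. We then determine the best efficacy for every spectrum, within factors depending only on $N$. It can exceed the efficacy of APA by an unbounded factor. Finally, for at least $m+2$ equal dominant eigenvalues above a vanishing floor, we obtain the exact optimum and an algorithm that attains it.

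Section II describes the algorithmic class, and Section III develops the tools for bounding its performance. Section IV contains the main results, Section V gives numerical examples, and Section VI concludes. Two lemmas on Gaussian matrices are proved in the Appendix.

## II. Background Material

Matrices are written in boldface, $X^{[k]}$ is the $k$th element of $X$, and $|X|$ is its Euclidean norm. For random vectors, $\langle X,Y\rangle=\mathbb E\{X^tY\}$ and $\|X\|^2=\langle X,X\rangle$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $N$, and $a\asymp b$ if also $b\lesssim a$.

The data obey $y_n=W_*^tX_n+w_n$, with $X_n\in\mathbb R^N$. The *window* is the matrix $\mathbf X_n=[X_n\cdots X_{n-m+1}]$. Its columns are numbered $0,\dots,m-1$, and $e_0,\dots,e_{m-1}$ are the corresponding unit vectors. We consider the recursions

$$W_n=W_{n-1}+\mu\sum_{i=0}^{m-1}\epsilon_{n,i}F_i(\mathbf X_n),\qquad \epsilon_{n,i}=y_{n-i}-W_{n-1}^tX_{n-i}.\tag{1}$$

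### A. Assumptions

1. The $X_n$ are i.i.d. zero-mean Gaussian, and $\mathbf Q$ has eigenvalues $q_1\ge\dots\ge q_N>0$. The noise is zero-mean, white, and independent of the input.
2. We have $1\le m\le N$, and the $F_i(\mathbf X_n)$ have finite second moments.
3. The algorithm is *isotropic*: $F_i(\mathbf U\mathbf X)=\mathbf UF_i(\mathbf X)$ for every orthogonal $\mathbf U$.

Assumption 1 models independent array snapshots or regression samples. It does not cover a tapped delay line. Under Assumption 3, the functions $F_i$ may be tuned to the eigenvalues of $\mathbf Q$, but they cannot exploit its eigenvectors. Section IV-D examines what happens without this assumption.

Take for $\mathbf U$ the reflection that fixes the column space of $\mathbf X$ and negates its orthogonal complement. It follows that $F_i$ lies in the column space. Its coefficients are invariant under all $\mathbf U$, so

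$$F_i(\mathbf X)=\mathbf XC_i(\mathbf G),\qquad \mathbf G=\mathbf X^t\mathbf X.\tag{2}$$

Conversely, any measurable functions $C_i$ give an isotropic algorithm. For example, APA with regularization $\delta$ is $W_n=W_{n-1}+\mu D_{n,m}$, where

$$D_{n,m}=\mathbf X_n(\mathbf X_n^t\mathbf X_n+\delta\mathbf I)^{-1}[\epsilon_{n,0}\cdots\epsilon_{n,m-1}]^t.\tag{3}$$

### B. Efficacy

Let $\bar Z=\sum_{i=0}^{m-1}F_i(\mathbf X_i)$, $\mathbf A=\mathbb E\{\bar ZX_0^t\}$, and $\mathbf R=\mathbb E\{\bar Z\bar Z^t\}$. The algorithm is stable if the smallest real part $\lambda_{\min}(\mathbf A)$ of the eigenvalues of $\mathbf A$ is positive. Following [1], we then define

$$\mathrm{EFF}=\frac{\lambda_{\min}(\mathbf A)}{2\operatorname{trace}\{\mathbf{QP}\}},\qquad \mathbf{AP}+\mathbf{PA}^t=\mathbf R.\tag{4}$$

To first order in $\mu$, the analysis of [1] gives the convergence rate $2\mu\lambda_{\min}(\mathbf A)$ and the misadjustment $\mu\operatorname{trace}\{\mathbf{QP}\}$. All our results are statements about (4). The algorithms we construct have moments of every order, so they meet the moment conditions of [1].

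By isotropy, we may take $\mathbf Q$ diagonal. Changing the sign of one coordinate preserves the law of the input, so $\mathbf A=\operatorname{diag}(a_k)$ and $\mathbf R=\operatorname{diag}(r_k)$. Hence

$$\mathrm{EFF}=\frac{\min_ka_k}{\sum_kq_kr_k/a_k}.\tag{5}$$

We denote by $\mathrm{EFF}^*_m$ the supremum of (5) over all stable algorithms satisfying our assumptions.

Put $\nu=\sum_k\sqrt{q_kr_k}$, so that $\|\mathbf Q^{1/2}\bar Z\|\le\nu$. The Schwarz inequality gives $|a_k|\le\sqrt{q_kr_k}$ and, for stable algorithms, $\nu^2\le\operatorname{trace}\mathbf A\cdot\sum_kq_kr_k/a_k$. Therefore

$$\mathrm{EFF}\le\frac{a_N\operatorname{trace}\mathbf A}{\nu^2}\le\frac{a_N}{\nu}.\tag{6}$$

## III. Local Performance of Window Algorithms

To use (6), we write $a_N$ as the inner product of $\bar Z$ with a random vector of small norm. The difficulty is that $\bar Z$ is a sum over $m$ overlapping windows. Our first lemma reduces the problem to one window.

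### A. Overlapping Windows

A *kernel* is a square integrable vector function $\psi$ of $X_0$ and $m-1$ other input vectors that is symmetric in the latter. Let $\psi'$ be obtained by integrating out one of these other vectors. For an interval $I$ of integers containing $0$, let $\psi_I$ denote $\psi$ if $|I|=m$, and $\psi'$ if $|I|=m-1$, evaluated at the vectors indexed by $I$. Define

$$\mathcal T\psi=\sum_{|I|=m}\psi_I-\sum_{|I|=m-1}\psi_I,\tag{7}$$

where the second sum is empty for $m=1$. This construction is suggested by Hoeffding's decomposition [11].

*Lemma 1:* Let $I_j=\{j-m+1,\dots,j\}$ for $0\le j<m$. Then $\mathbb E\{\mathcal T\psi\mid\mathbf X_j\}=\psi_{I_j}$ and

$$\|\mathcal T\psi\|^2=m\|\psi\|^2-(m-1)\|\psi'\|^2.\tag{8}$$

The identity (8) also holds for each element separately.

*Proof:* The intervals in the second sum of (7) are the sets $I_i\cap I_{i+1}$. Thus

$$\mathcal T\psi=\psi_{I_j}+\sum_{i>j}(\psi_{I_i}-\psi_{I_{i-1}\cap I_i})+\sum_{i<j}(\psi_{I_i}-\psi_{I_i\cap I_{i+1}}).$$

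Each bracket vanishes when we integrate over one vector whose index is outside $I_j$. This proves the first claim. For $j=0$, the brackets are martingale differences of squared norm $\|\psi\|^2-\|\psi'\|^2$, which gives (8). ■

From now on, $\mathbf X$ is a generic window containing $X_0$. We write $\mathbf H=\mathbf Q^{-1/2}\mathbf X$ and $\rho^2=\operatorname{trace}\{\mathbf H^t\mathbf H\}$. The $k$th rows of $\mathbf X$ and $\mathbf H$, written as columns, are $V_k$ and $H_k$.

We say that $\psi$ *represents mode $l$* if

$$\mathbb E\{\mathbf X^t\psi\mid\mathbf G\}=B_l,\qquad\text{where } B_l=\mathbb E\{V_lX_0^{[l]}\mid\mathbf G\}.$$

In that case (2) gives $\langle F_i,\psi_{I_i}\rangle=\mathbb E\{F_i^{[l]}X_0^{[l]}\}$. By Lemma 1, every isotropic algorithm then satisfies

$$a_l=\langle\bar Z,\mathcal T\psi\rangle.\tag{9}$$

One kernel that represents mode $l$ is

$$\psi_l=\mathbf{QXK}^{-1}B_l,\qquad\mathbf K=\mathbb E\{\mathbf X^t\mathbf{QX}\mid\mathbf G\}.\tag{10}$$

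It is symmetric because the columns of $\mathbf X$ are exchangeable, and

$$\|\mathbf Q^{-1/2}\psi_l\|^2=\mathbb E\{B_l^t\mathbf K^{-1}B_l\}.\tag{11}$$

The next lemma shows that $\mathbf K$ is invertible and that (11) is finite, since $V_l^t\mathbf G^{-1}V_l\le1$.

### B. Nearly Singular Windows

Set $q_k=q_N$ for $k>N$, and define

$$h(\delta)=\mathbb E\operatorname{trace}(\mathbf G+\delta\mathbf I)^{-1},\qquad\varphi=\frac{1+\log(q_{m+1}/q_{m+2})}{\sqrt{q_mq_{m+1}}}.$$

*Lemma 2:*

a) $\mathbf K\ge(q_m/N)\mathbf G$.

b) If $0<\delta\le q_m$, then $h(\delta)\lesssim\mathbb E\operatorname{trace}\{\mathbf G(\mathbf G+\delta\mathbf I)^{-2}\}$.

*Lemma 3:*

a) For $\delta>0$ and $0\le p\le2N$, we have $\mathbb E\{(1+\rho^2)^p\operatorname{trace}(\mathbf G+\delta\mathbf I)^{-1}\}\lesssim h(\delta)$.

b) $h(q_N)\lesssim\varphi$.

c) Let $\zeta_m,\dots,\zeta_N$ be independent standard Gaussians and $u=q_N+\sum_{k=m}^Nq_k\zeta_k^2$. Then $\mathbb E\{q_k\zeta_k^2/u\}\gtrsim q_N\varphi$ for $m\le k\le N$.

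We also use the following Wishart facts [12, ch. 3]. For an $n\times j$ standard Gaussian matrix with $n\ge j$, the Gram matrix has a density. Its determinant is a product of independent variables $\chi^2_n,\dots,\chi^2_{n-j+1}$. The diagonal elements of its inverse are distributed as $1/\chi^2_{n-j+1}$, and the inverse has mean $\mathbf I/(n-j-1)$ when $n\ge j+2$.

## IV. Locally Optimum Algorithms

Our first two constructions use a single error. They have $F_0=\mathbf{XC}e_0$ and $F_i=0$ for $i>0$, where $\mathbf C$ is a symmetric matrix function of $\mathbf G$ that commutes with relabeling of the columns. By exchangeability,

$$a_k=\tfrac1m\mathbb E\{V_k^t\mathbf CV_k\},\qquad r_k=\tfrac1m\mathbb E\{|\mathbf CV_k|^2\}.\tag{12}$$

### A. Bounds That Do Not Depend on the Filter Length

*Theorem 1:* Let $\tau_j=\sum_{k=j}^Nq_k$. Under Assumptions 1–3,

$$\frac{6}{m^2(m+1)(m+2)}\,\frac{q_N}{\tau_m}\le\mathrm{EFF}_m^*\le(m+2)\sqrt m\,\frac{q_N}{\tau_{m+2}},\tag{13}$$

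where the upper bound requires $m\le N-2$. The lower bound is met by $\mathbf C=\operatorname{adj}\mathbf G$, the adjugate of $\mathbf G$.

*Proof:* The adjugate algorithm is a weighted counterpart of volume sampling, and its rates are computed as in [7]. Let $\mathbf G_k=\mathbf G-V_kV_k^t$. This matrix is independent of $V_k$, and $(\operatorname{adj}\mathbf G)V_k=(\operatorname{adj}\mathbf G_k)V_k$. By the Cauchy–Binet formula,

$$\operatorname{trace}\operatorname{adj}\mathbf G_k=\sum_{|S|=m-1,\;k\notin S}\Big(\prod_{j\in S}q_j\Big)\det(\mathbf H_S\mathbf H_S^t),$$

where $\mathbf H_S$ consists of the rows indexed by $S$. Each determinant has mean $m!$ and second moment $(m!)^2(m+1)(m+2)/6$.

Let $\sigma_j$ be the $j$th elementary symmetric polynomial of the eigenvalues, and $\sigma_j^{(k)}$ the same with $q_k$ omitted. From (12) and Minkowski's inequality,

$$a_k=(m-1)!\,q_k\sigma_{m-1}^{(k)},\qquad q_kr_k\le\frac{m(m+1)(m+2)}6\,a_k^2.\tag{14}$$

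The smallest $a_k$ is $a_N$, and $\sum_ka_k=m!\,\sigma_m$. Sorting the terms of $\sigma_m$ by their largest index gives $\sigma_m\le\tau_m\sigma_{m-1}^{(N)}$. Substitution in (5) proves the lower bound.

For the upper bound, put $n=m+2$ and consider a block $S=\{(b-1)n+1,\dots,bn\}$ with $bn<N$. Let $\psi$ vanish outside $S$, and on $S$ let it equal

$$\mathbf Q_S^{-1/2}\mathbf H_S(\mathbf H_S^t\mathbf H_S)^{-1}V_NX_0^{[N]},$$

where $\mathbf Q_S$ is the corresponding diagonal block. Then $\mathbf X^t\psi=V_NX_0^{[N]}$, so $\psi$ represents mode $N$.

Here $\mathbb E(\mathbf H_S^t\mathbf H_S)^{-1}=\mathbf I$ and $\|V_NX_0^{[N]}\|^2=nq_N^2$. The rows of $\mathbf H_S$ are exchangeable and independent of $V_N$, so $\|\psi^{[k]}\|^2=q_N^2/q_k$ for $k\in S$. Relations (8) and (9) now give

$$q_{bn}a_N\le\sqrt m\,q_N\sum_{k\in S}\sqrt{q_kr_k}.$$

This also holds if $bn=N$, because $a_N\le\sqrt{q_Nr_N}$. Summing over $b$ and using $\sum_bq_{bn}\ge\tau_n/n$, we obtain $a_N/\nu\le n\sqrt m\,q_N/\tau_n$. The result follows from (6). ■

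### B. Optimum Order for Every Spectrum

The two sides of (13) can be far apart when the spectrum has a gap just after $q_m$ or $q_{m+1}$. The next theorem shows what happens there.

*Theorem 2:* Under Assumptions 1–3, for every spectrum,

$$\mathrm{EFF}^*_m\asymp\frac{q_N}{q_m}\left(\frac{q_m}{q_{m+1}}\right)^{1/4}\left(1+\log\frac{q_{m+1}}{q_{m+2}}\right)^{1/2}.\tag{15}$$

This order is attained by $\mathbf C=\mathbf C^1+\eta\mathbf C^0$, where $\eta=\sqrt{q_m\varphi}$ and

$$\mathbf C^0=\frac{\operatorname{adj}\mathbf G}{q_1\cdots q_m},\qquad\mathbf C^1=\omega(\mathbf G+q_N\mathbf I)^{-1},\qquad\omega=\frac{\operatorname{trace}\operatorname{adj}(\mathbf G+q_N\mathbf I)}{q_1\cdots q_{m-1}}.\tag{16}$$

*Proof:* The right side of (15) equals $q_N\sqrt{\varphi/q_m}=q_N\varphi/\eta$.

*Upper bound.* Let $s$ be the smallest eigenvalue of $\mathbf G$. Since $\mathbf G\ge V_NV_N^t$,

$$V_N^t\mathbf G^{-1}V_N\le\min\{1,q_N\rho^2/s\}\le2(1+\rho^2)\,q_N\operatorname{trace}(\mathbf G+q_N\mathbf I)^{-1}.$$

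Also $(X_0^{[N]})^2\le q_N\rho^2$. By (11), Lemma 2a, Jensen's inequality, and Lemma 3,

$$\|\mathbf Q^{-1/2}\psi_N\|^2\le\frac N{q_m}\mathbb E\{(X_0^{[N]})^2\,V_N^t\mathbf G^{-1}V_N\}\lesssim\frac{q_N^2\varphi}{q_m}.$$

From (8) and (9), we get $a_N\le\sqrt m\,\nu\|\mathbf Q^{-1/2}\psi_N\|\lesssim\nu q_N\sqrt{\varphi/q_m}$. It remains to apply (6).

*Lower bound.* Superscripts $0$ and $1$ will refer to the two parts in (16). Put $\theta_k=\min\{1,q_k/q_m\}$. From (14),

$$a_k^0\asymp\theta_k,\qquad q_kr_k^0\lesssim\theta_k^2.\tag{17}$$

Clearly $a_k^1\ge0$ for all $k$. To bound it from below for $k\ge m$, let $O\in\mathbb R^m$ be a unit vector orthogonal to $H_1,\dots,H_{m-1}$, and put $\zeta_k=H_k^tO$. The $\zeta_k$, $k\ge m$, are independent standard Gaussians that are also independent of the first $m-1$ rows. Moreover, $O^t(\mathbf G+q_N\mathbf I)O=u$ in the notation of Lemma 3. The Schwarz inequality gives

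$$V_k^t(\mathbf G+q_N\mathbf I)^{-1}V_k\ge q_k\zeta_k^2/u.$$

By Cauchy–Binet, $\omega\ge\det(\mathbf H_S\mathbf H_S^t)$ with $S=\{1,\dots,m-1\}$. Lemma 3c therefore yields

$$a_k^1\gtrsim q_N\varphi,\qquad k\ge m.\tag{18}$$

Next we bound the noise. Write $\mathbf L=\mathbf G+q_N\mathbf I$ and $\mathbf L_k=\mathbf L-V_kV_k^t$. We have $(\operatorname{adj}\mathbf L)V_k=(\operatorname{adj}\mathbf L_k)V_k$ and $V_k^t(\operatorname{adj}\mathbf L_k)V_k=\det\mathbf L-\det\mathbf L_k\le\det\mathbf L$. Consequently,

$$|\mathbf C^1V_k|^2\le\omega^2\,\frac{\operatorname{trace}\operatorname{adj}\mathbf L_k}{\det\mathbf L}=\omega\,\operatorname{trace}\mathbf L^{-1}\,\frac{\operatorname{trace}\operatorname{adj}\mathbf L_k}{q_1\cdots q_{m-1}}.$$

The $j$th largest eigenvalue of $\mathbf L$ is at most $(1+\rho^2)q_j$. For $j\le m-1$, the same is true of $\mathbf L_k$ after $q_k$ is deleted from the list of eigenvalues. Hence

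$$|\mathbf C^1V_k|^2\lesssim(1+\rho^2)^{2m-2}\min\{1,q_m/q_k\}\operatorname{trace}\mathbf L^{-1}.$$

By Lemma 3,

$$q_kr_k^1\lesssim\varphi\min\{q_k,q_m\}=\eta^2\theta_k.\tag{19}$$

For the combined algorithm, (17) and (19) give $a_k\gtrsim\eta\theta_k$ and $q_kr_k\lesssim\eta^2\theta_k$. The denominator of (5) is thus $\lesssim\eta$. By (17) and (18), the numerator is $\gtrsim\min\{\eta,q_N\varphi\}$. Finally, $\varphi\le1/q_{m+2}\le1/q_N$ implies $q_N\varphi\le\eta$. Hence $\mathrm{EFF}\gtrsim q_N\varphi/\eta$. ■

*Corollary 1:* Suppose that $d<N$ eigenvalues equal $1$ and the others equal $1/\kappa$, with $\kappa\ge2$. Then

$$\mathrm{EFF}_m^*\asymp\begin{cases}\kappa^{-1},&m\le d-2,\\ \kappa^{-1}\sqrt{\log\kappa},&m=d-1,\\ \kappa^{-3/4},&m=d,\\ 1,&m\ge d+1.\end{cases}$$

The last two factors in (15) are not available to APA.

*Theorem 3:* Under Assumption 1, for every $m\le N$ and every $\delta>0$, the efficacy of APA is $\lesssim q_N/q_m$.

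*Proof:* For APA, $a_k=\mathbb E\{V_k^t(\mathbf G+\delta\mathbf I)^{-1}V_k\}\in(0,1]$. Lemma 3a gives $a_N\lesssim q_Nh(\delta)$. It is enough to show that the denominator of (5) is $\gtrsim q_mh(\delta)$.

Let $\delta>q_m$. The denominator is at least

$$\textstyle\sum_ka_k=\mathbb E\operatorname{trace}\{\mathbf G(\mathbf G+\delta\mathbf I)^{-1}\}.$$

The largest eigenvalue of $\mathbf G$ is at least $(X_0^{[1]})^2$, so this is $\gtrsim q_m/\delta$. We conclude with $h(\delta)\le m/\delta$.

Let $\delta\le q_m$. Since $a_k\le1$, the denominator is at least $\|\mathbf Q^{1/2}\bar Z\|^2$. Here $\bar Z=\sum_i\psi_{I_i}$ for a kernel $\psi$. Given the vectors that two windows share, the corresponding two terms are independent and have the same mean. All cross terms in the norm are therefore nonnegative, and

$$\|\mathbf Q^{1/2}\bar Z\|^2\ge\mathbb E\operatorname{trace}\{\mathbf K(\mathbf G+\delta\mathbf I)^{-2}\}\gtrsim q_mh(\delta)$$

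by Lemma 2. ■

*Comment:* The effect is already present for $N=2$, $m=1$, and eigenvalues $1$ and $1/\kappa$. LMS and normalized LMS both have efficacy $\lesssim1/\kappa$. Their combination

$$F_0=\frac{X_n}{|X_n|^2+1/\kappa}+\kappa^{1/4}X_n$$

has efficacy $\asymp\kappa^{-3/4}$. The normalized term accelerates the weak mode by emphasizing rare small inputs, but it injects noise into the strong mode. The LMS term damps that noise.

### C. Exact Optimum for Equal Dominant Eigenvalues

We now turn to the first case of Corollary 1, where the gain over LMS stays bounded. The following theorem gives its exact value.

*Theorem 4:* Under Assumptions 1–3, fix $m$, $d$, and $N$ with $m+2\le d<N$. Let $q_1=\dots=q_d=1$ and $q_{d+1}\to0$, with no further condition on the smaller eigenvalues. Then

$$\frac{\mathrm{EFF}_m^*}{\mathrm{EFF}_{\rm LMS}}\to\frac{1+g}2,\qquad g=\sqrt{\frac{d(d-1)}{(d-m)(d-m-1)}}.\tag{20}$$

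The limit is attained by

$$W_n=W_{n-1}+\mu\Big[\epsilon_{n,0}X_n+\frac dg\,(D_{n,m}-D_{n,m-1})\Big],\tag{21}$$

where $\delta=q_{d+1}$ in (3) and $D_{n,0}=0$. If only the error $\epsilon_{n,0}$ may be used, the optimum limit is $(1+g_1)/2$, with $g_1=\sqrt{d/(d-m-1)}$.

*Proof:* Note that $\mathrm{EFF}_{\rm LMS}/q_N\to1/d$. We keep the standardized inputs fixed as $\mathbf Q$ varies. A subscript $s$ means that the last $N-d$ coordinates are set to zero. Put $S_0=(X_0)_s$ and $\mathbf G_s=\mathbf X_s^t\mathbf X_s$.

*Step 1: The limiting kernel.* With $X_0$ in column $i$, let $\xi=\mathbf X_s\mathbf G_s^{-1}e_i$. This is the vector in the column space of $\mathbf X_s$ that has inner product $1$ with $S_0$ and $0$ with the other columns. We have $\|\xi\|^2=1/(d-m-1)$.

Delete one of the other columns and form the same vector for the shorter window. Its difference from $\xi$ is orthogonal to all retained columns. Now reflect the deleted column, within $\mathbb R^d$, in the span of the retained ones. This preserves its conditional law and negates the difference. Hence $\xi'$ is exactly the vector of the shorter window. For $\Xi=\mathcal T\xi$, Lemma 1 gives

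$$\|\Xi\|^2=\frac m{d-m-1}-\frac{m-1}{d-m}=\frac{g^2}d,\qquad\langle\Xi,S_0\rangle=1.\tag{22}$$

*Step 2: Convergence of the kernels.* We claim that, for each $l>d$,

$$\mathbf Q^{-1/2}\psi_l/q_l=\mathbf Q^{1/2}\mathbf X\mathbf K^{-1}B_l/q_l\to\xi\quad\text{in mean square}.\tag{23}$$

Clearly $\mathbf Q^{1/2}\mathbf X\to\mathbf X_s$. The matrix $\mathbf G-\mathbf K=\mathbb E\{\mathbf X^t(\mathbf I-\mathbf Q)\mathbf X\mid\mathbf G\}$ is nonnegative definite, and its expected trace tends to zero. Thus $\mathbf K\to\mathbf G_s$ in probability.

Let $f$ be the density of $\mathbf G_s$. Given the last $N-d$ rows, $\mathbf G$ has density $f(\cdot-\mathbf G_w)$, where $\mathbf G_w=\mathbf G-\mathbf G_s\to0$. Let $z$ be any element of $H_lH_l^t-\mathbf I$. It has mean zero and is independent of $\mathbf G_s$. For every measurable function $v$ with $|v|\le1$,

$$|\mathbb E\{z\,v(\mathbf G)\}|=|\mathbb E\{z[v(\mathbf G)-v(\mathbf G_s)]\}|\le\mathbb E\Big\{|z|\int|f(\cdot-\mathbf G_w)-f|\Big\}.$$

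The right side tends to zero by continuity of translation in $L^1$ and dominated convergence. Therefore $B_l/q_l=\mathbb E\{H_lH_l^t\mid\mathbf G\}e_i\to e_i$ in $L^1$, and (23) holds in probability.

By Lemma 2a,

$$B_l^t\mathbf K^{-1}B_l/q_l^2\le N|B_l/q_l|^2\operatorname{trace}\mathbf G_s^{-1}.$$

The vector $B_l/q_l$ has uniformly bounded moments of every order. Since $d-m+1\ge3$, the trace has a finite moment of order $5/4$. The left side is thus uniformly integrable, and its mean tends to $\|\xi\|^2$. By (11), the norms in (23) converge. Together with convergence in probability, this proves the claim.

*Step 3: Upper bound.* Normalize an arbitrary isotropic algorithm so that $\nu=1$. The operator $\mathcal T$ is linear and has norm at most $\sqrt m$. By (9) and (23), *uniformly over all such algorithms*,

$$a_l/q_l=\langle\bar Z_s,\Xi\rangle+o(1)\quad(l>d),\qquad\operatorname{trace}\mathbf A=\langle\bar Z_s,S_0\rangle+o(1).$$

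Isotropy gives $r_1=\dots=r_d$, so $\|\bar Z_s\|^2\le\nu^2/d=1/d$.

In a real inner product space, the quadratic form $Z\mapsto\langle Z,X\rangle\langle Z,Y\rangle$ has largest eigenvalue $(\|X\|\|Y\|+\langle X,Y\rangle)/2$. This is a case of Buzano's inequality [13]. Using (22) and $\|S_0\|^2=d$, we obtain

$$\frac{a_N\operatorname{trace}\mathbf A}{q_N\nu^2}\le\frac{g+1}{2d}+o(1).\tag{24}$$

By (6), the upper limit in (20) is at most $(1+g)/2$.

*Step 4: Attainment.* For (21), each vector $\mathbf X(\mathbf G+\delta\mathbf I)^{-1}e_i$ converges to its counterpart $\xi$ or $\xi'$. Its squared length is dominated by the trace of the corresponding $\mathbf G_s^{-1}$. Hence $\bar Z\to S_0+(d/g)\Xi$ in mean square.

For $k\le d$, (22) then gives $a_k\to1+1/g$ and $r_k\to2(1+1/g)$. For $l>d$, we have $r_l\to0$. Dominated convergence in $\mathbb E\{H_l^t(\mathbf G+\delta\mathbf I)^{-1}H_l\}$, applied to both window lengths, gives

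$$\frac{a_l}{q_l}\to1+\frac dg\Big(\frac m{d-m-1}-\frac{m-1}{d-m}\Big)=1+g.$$

In (5), the numerator is therefore $q_N(1+g+o(1))$ and the denominator tends to $2d$. This proves (20).

For a single error, $\bar Z$ depends on one window only, and Steps 3 and 4 apply with $\xi$ in place of $\Xi$. Here $\|\xi\|^2=g_1^2/d$ and $\langle\xi,S_0\rangle=1$. The attaining algorithm has $F_0=X_n+(d/g_1)\mathbf X_n(\mathbf G+\delta\mathbf I)^{-1}e_0$. ■

*Comment:* The optimum algorithm of [1] needs only one error. Here $g>g_1$ for every $m\ge2$, so in the setting of Theorem 4 the reuse of past errors is necessary for optimality.

### D. Algorithms That Are Not Isotropic

The upper bounds remain valid without Assumption 3 if one step size must serve all orientations of $\mathbf Q$ and the rate is required from the start of the adaptation.

For orthogonal $\mathbf U$, let $\mathbf Q_U=\mathbf{UQU}^t$, and let $\mathbf A_U$ and $\mathbf P_U$ be the corresponding matrices in (4). Put $a(\mathbf U)=Y^t\mathbf A_UY$, where $Y$ is the last column of $\mathbf U$. Suppose the initial error lies along this weakest eigenvector. To first order in $\mu$, the excess error of the mean trajectory then starts to decay at rate $2\mu a(\mathbf U)$.

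*Theorem 5:* Let an algorithm (1) satisfy Assumptions 1 and 2 for all $\mathbf Q_U$, with second moments bounded in $\mathbf U$. Suppose that it is stable and that $2\operatorname{trace}\{\mathbf Q_U\mathbf P_U\}\le\beta$ for all $\mathbf U$. Then $\inf_{\mathbf U}a(\mathbf U)/\beta$ obeys the upper bounds on $\mathrm{EFF}_m^*$ in (13), (15), and (20), under their respective conditions.

*Proof:* We use an averaging argument of Hunt–Stein type. Extend $\nu$ to general algorithms by

$$\nu=\sup\{\langle\mathbf Q^{1/2}\bar Z,Y\rangle:\mathbb E\{YY^t\}\le\mathbf I\}.$$

This is a norm of $\bar Z$. It equals $\operatorname{trace}(\mathbf Q^{1/2}\mathbf R\mathbf Q^{1/2})^{1/2}$, so it agrees with the earlier definition in the isotropic case.

For a stable algorithm, $\mathbf A$ is nonsingular, and hence $\mathbf R$ and $\mathbf P$ are positive definite. The Lyapunov equation gives $\operatorname{trace}\{\mathbf P^{-1}\mathbf R\}=2\operatorname{trace}\mathbf A$. The Schwarz inequality, used as in the proof of [1, Theorem 3], then gives

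$$\nu^2\le\operatorname{trace}\{\mathbf P^{-1}\mathbf R\}\operatorname{trace}\{\mathbf{QP}\}.$$

Thus $\nu_U^2\le\beta\operatorname{trace}\mathbf A_U$ for every orientation.

Define $F_i^\circ(\mathbf X)=\int\mathbf U^tF_i(\mathbf{UX})\,d\mathbf U$, where $d\mathbf U$ is the Haar probability measure. This algorithm is isotropic, and $\mathbf A^\circ=\int\mathbf U^t\mathbf A_U\mathbf U\,d\mathbf U$. By convexity, $(\nu^\circ)^2\le\beta\operatorname{trace}\mathbf A^\circ$. We may assume $\inf a(\mathbf U)>0$, and then

$$\frac{\inf_{\mathbf U}a(\mathbf U)}\beta\le\frac{a_N^\circ}\beta\le\frac{a_N^\circ\operatorname{trace}\mathbf A^\circ}{(\nu^\circ)^2}\le\frac{a_N^\circ}{\nu^\circ}.$$

The proofs of Theorems 1, 2, and 4 bounded these last two ratios without using stability. ■

*Comment:* The initial rate cannot in general be replaced by $\lambda_{\min}(\mathbf A_U)$, because skew-symmetric drift can mix fast and slow modes [14]. Take $N=2$, $m=1$, and $F_0=(\mathbf I+c\mathbf J)X_n$, where $\mathbf J$ is the rotation by a right angle. Let $t=\operatorname{trace}\mathbf Q$, and choose $c$ so that $(1+c^2)\det\mathbf Q=t^2/4$. For every orientation, $\lambda_{\min}(\mathbf A)=t/2$ and $\mathbf P=(\mathbf R+\mathbf Q^{-1}\det\mathbf A)/2t$. This gives $2\operatorname{trace}\{\mathbf{QP}\}=2t-4\det\mathbf Q/t$, so $\mathrm{EFF}\ge1/4$. Isotropy is therefore a real restriction in our results on the efficacy itself.

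## V. Numerical Examples

The values in this section are evaluations of the limiting formulas, not simulations. We work in the setting of Theorem 4 and compare with APA for $\delta=q_{d+1}$.

For APA, $\bar Z\to\sum_i\xi_{I_i}$. Repeating the reflection argument of Step 1 shows that two terms whose windows share $j$ vectors have inner product $1/(d-j-1)$. The computation of Step 4 gives $a_k\to m/d$ for $k\le d$ and $a_l/q_l\to m/(d-m-1)$ for $l>d$. Hence

$$\frac{\mathrm{EFF}_{\rm APA}}{\mathrm{EFF}_{\rm LMS}}\to\frac{m^2}{m+2(d-m-1)\sum_{j=1}^{m-1}j/(d-j-1)}.\tag{25}$$

**Table I.** Limiting efficacy relative to LMS for $d=20$.

| Window $m$ | 1 | 5 | 10 | 15 | 18 |
|---|---|---|---|---|---|
| APA, from (25) | 1.00 | 1.11 | 1.32 | 1.91 | 4.11 |
| Best single-error algorithm | 1.03 | 1.10 | 1.25 | 1.62 | 2.74 |
| Optimum (21) | 1.03 | 1.17 | 1.53 | 2.68 | 7.39 |

Short windows are of little use. With $m=d/2$, the best isotropic algorithm gains only about 50% over LMS. Near $m=d$, the choice of algorithm matters much more. For $m=18$, algorithm (21) is 1.8 times as fast as APA at the same misadjustment. For $m=d-2$, the ratio of (20) to (25) grows like $(\log d)/\sqrt2$.

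## VI. Conclusion

For isotropic algorithms driven by i.i.d. Gaussian vectors, we have determined the best efficacy that a window of $m$ inputs permits, within factors depending only on $N$. On a logarithmic scale, the window removes the influence of the $m-1$ largest eigenvalues. It replaces $q_m$ by $q_m^{3/4}q_{m+1}^{1/4}$, and a gap after $q_{m+1}$ adds only the square root of a logarithm. APA obtains neither of the last two improvements. For at least $m+2$ equal dominant eigenvalues above a vanishing floor, a fixed combination of LMS and two APA updates is exactly optimum in the limit.

All of these results concern the limit $\mu\to0$ at fixed $\mathbf Q$. The exact constant for other spectra, and the case of a tapped delay line, are not settled here.

## Appendix

We need one elementary fact. Suppose that $Y$ has a density proportional to

$$f(|Y|)\exp\Big(-\sum_k(Y^{[k]})^2/2v_k\Big),$$

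and that $v_k\ge v_l$. Then

$$\mathbb E\{(Y^{[k]})^2-(Y^{[l]})^2\mid |Y|\}\ge0.\tag{26}$$

Indeed, of two points that differ by exchanging these two elements, the one with the larger $|Y^{[k]}|$ has at least the density of the other.

*Proof of Lemma 2:* Write the singular value decomposition, with random order and signs, as $\mathbf X=\sum_jY_jO_j^t$. The $O_j$ are orthonormal and the $Y_j$ are orthogonal. With $s_j=|Y_j|^2$, we have $\mathbf G=\sum_js_jO_jO_j^t$.

In these coordinates, Lebesgue measure is proportional to

$$\prod_js_j^{(N-m-1)/2}\prod_{i<j}|s_i-s_j|\,\prod_jds_j$$

times the invariant measures of the two orthonormal frames [15]. Condition on all the $O_i$ and on $Y_i$ for $i\ne j$. Then $Y_j$ ranges over a subspace $\mathcal E$ of dimension $N-m+1$. Its density there is proportional to

$$\exp(-Y_j^t\mathbf Q^{-1}Y_j/2)\prod_{i\ne j}\big||Y_j|^2-s_i\big|.\tag{27}$$

Let $E$ be a unit vector minimizing $E^t\mathbf Q^{-1}E$ over $\mathcal E$, and denote the minimum by $1/v$. It is a principal axis of the quadratic form in (27). The subspace $\mathcal E$ meets the span of the first $m$ eigenvectors of $\mathbf Q$ nontrivially, so $v\ge q_m$. Put $y=E^tY_j$.

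a) By (26), the conditional mean of $y^2$, given also $s_j$, is at least $s_j/N$. The Schwarz inequality gives $Y_j^t\mathbf QY_j\ge vy^2$. Thus the conditional mean of $Y_j^t\mathbf QY_j$, given all the $O_i$ and $s_i$, is at least $q_ms_j/N$. The conditional mean of $Y_i^t\mathbf QY_j$ is zero for $i\ne j$, because (27) is even. Substituting in $\mathbf X^t\mathbf{QX}$ and averaging given $\mathbf G$ proves the claim.

b) Condition also on the component of $Y_j$ orthogonal to $E$, so that $s_j=y^2+w$ with $w\ge0$ fixed. The density of $y$ is proportional to $|p(y)|e^{-y^2/2v}$, where $p$ is a polynomial of degree $2m-2$. By equivalence of norms on such polynomials, and by scaling,

$$\int_{|y|\le\sqrt\delta}|p|\lesssim\int_{\sqrt\delta\le|y|\le2\sqrt\delta}|p|.$$

On $|y|\le2\sqrt\delta$, the Gaussian factor lies between $e^{-2}$ and $1$, because $\delta\le v$. On the same set, $s_j+\delta$ varies by a factor of at most $5$. Hence

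$$\mathbb E\frac1{s_j+\delta}\lesssim\mathbb E\frac{1\{|y|\ge\sqrt\delta\}}{s_j+\delta}\le2\,\mathbb E\frac{s_j}{(s_j+\delta)^2}.$$

Summing over $j$ proves the claim. ■

*Proof of Lemma 3:* a) The variable $\rho$ is independent of $\mathbf H/\rho$. For fixed $\mathbf H/\rho$, the trace decreases in $\rho$, while $(1+\rho^2)^p$ increases. By Chebyshev's association inequality, the expectation is at most $\mathbb E\{(1+\rho^2)^p\}\,h(\delta)$.

b) By the Schur complement formula, a diagonal element of $(\mathbf G+q_N\mathbf I)^{-1}$ is at most $1/(q_N+|Y|^2)$. Here $Y$ is the component of the corresponding column of $\mathbf X$ orthogonal to the other columns. Given those columns, $Y$ is Gaussian. By Cauchy interlacing, its principal variances are at least $q_m,\dots,q_N$, respectively. Therefore

$$h(q_N)\le m\,\mathbb E\{1/u\}=m\int_0^\infty f(t)\,dt,\qquad f(t)=e^{-q_Nt}\prod_{k=m}^N(1+2q_kt)^{-1/2}.$$

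Since $e^{-x}\le2/(1+2x)$, we have $f(t)\le2\prod_{k=m}^{m+2}(1+2q_kt)^{-1/2}$, also when $N<m+2$. Split the integral at $1/q_{m+1}$ and $1/q_{m+2}$. The first and last parts are $\lesssim(q_mq_{m+1})^{-1/2}$. The middle part is $\lesssim(q_mq_{m+1})^{-1/2}\log(q_{m+1}/q_{m+2})$. Thus $h(q_N)\lesssim\varphi$.

c) By (26), it is enough to treat $k=N$. For $t\le1/q_{m+2}$, every factor involving an eigenvalue no larger than $q_{m+2}$ is bounded below by a positive constant. Hence

$$\mathbb E\frac{\zeta_N^2}u=\int_0^\infty\frac{f(t)\,dt}{1+2q_Nt}\gtrsim\int_0^{1/q_{m+2}}\frac{dt}{\sqrt{(1+2q_mt)(1+2q_{m+1}t)}}\ge\frac\varphi3.$$

The last inequality follows by splitting the integral at $1/q_{m+1}$. ■
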